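\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\uin}{u_{\mathrm{in}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Descending to a critical point of a quadratic\\ on a product of spheres takes $\Theta(\epsilon^{-5/3})$\\ matrix products in high dimension}
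\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated gradient methods on Riemannian manifolds find a point with gradient norm at most $\epsilon$, and with cost no larger than the initial one, in $\tilde O(\epsilon^{-7/4})$ queries.
We determine how far this can be improved for a standard application: the Burer--Monteiro formulation of Max-Cut, in which a quadratic form is minimized over a product of $n$ spheres in $\reals^p$.
Assume the matrix has spectral norm at most one and is accessed through products, and that the given initial point has optimality gap at most $\Delta$.
For every $p \geq 2$ and all small enough $\epsilon$, the best query bound that does not depend on $n$ is $\Theta(\Delta\epsilon^{-5/3})$.
The lower bound holds for deterministic algorithms with $n$ polynomial in $p$, $\Delta$ and $1/\epsilon$, and for randomized algorithms with $n$ sufficiently large.
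The matching algorithm is deterministic; we count its queries but not its other computations.
Thus, quadratics on a fixed symmetric space, even a flat torus, are as hard as general functions with Lipschitz first and third derivatives.
\end{abstract}

\section{Introduction}

Given a symmetric matrix $A \in \reals^{n\times n}$ and a rank $p \geq 2$, this paper studies the problem
\begin{align}
	\min_{Y \in \calM} f(Y) = \frac{1}{2}\inner{Y}{AY}, \qquad \calM = \{ Y \in \reals^{n\times p} : \textrm{each row of $Y$ has unit norm} \}.
	\tag{P} \label{eq:P}
\end{align}
This is the low-rank formulation of the Max-Cut semidefinite program due to \citet{burer2003}.
It also models synchronization and community detection \citep{bandeira2016,boumal2016,mei2017}.
The manifold $\calM$ is a product of spheres, and for $p = 2$ it is a flat torus.

Such problems are among the motivations of \citet{criscitiello2020}, who brought non-convex acceleration to manifolds.
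Assuming Lipschitz continuous gradient and Hessian, and bounds on curvature and its derivative, their deterministic method reaches an $\epsilon$-approximate critical point in $\tilde O(\epsilon^{-7/4})$ queries regardless of dimension.
They suggest that $\tilde O(\epsilon^{-5/3})$ should be within reach if the third derivative is Lipschitz continuous too.

Both exponents are now known to be optimal over the corresponding function classes in Euclidean space \citep{zhou2026}.
That says little about~\eqref{eq:P}.
The Euclidean hard functions contain a nonlinear term designed by the adversary.
In~\eqref{eq:P} the adversary chooses a matrix, and the only nonlinearity is a constraint which the algorithm knows.
Without the constraint, $\tilde\Theta(\epsilon^{-1})$ queries are necessary and sufficient for a lower-bounded quadratic \citep{carmon2021}.
This leaves a wide range of possible answers to the following question:
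\begin{quote}
	\emph{By how much can the accelerated rate $\epsilon^{-7/4}$ be improved for problem~\eqref{eq:P}?}
\end{quote}
We show that, among dimension-free bounds, it can be improved to $\epsilon^{-5/3}$ and no further.

An algorithm receives an initial point $Y_0 \in \calM$ and learns about $A$ through \emph{queries of width $w$}: it picks any $V \in \reals^{n\times w}$ and receives $AV$.
Here $w \geq p$, and all other computations are free.
One query of width $p$ provides the value and Riemannian gradient of $f$ at a point, or those of a pullback of $f$ through a retraction.
One more provides a Hessian--vector product.
Our results are phrased with the following assumption and target.

\begin{assumption} \label{assu:main}
	The spectral norm of $A$ satisfies $\op{A} \leq 1$, and $f(Y_0) - \min_\calM f \leq \Delta$.
\end{assumption}

\begin{definition}
	A point $Y \in \calM$ is an \emph{$\epsilon$-solution} if $f(Y) \leq f(Y_0)$ and $\|\grad f(Y)\| \leq \epsilon$.
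\end{definition}

This is the guarantee delivered in \citep[Thm.~5.1]{criscitiello2020}.
The condition on the cost cannot be omitted, because every $Y \in \calM$ of rank one is a critical point for every $A$.

\subsection*{Main lower bound}

\begin{theorem} \label{thm:lower}
	There are universal constants $c, C > 0$ with the following property.
	Let $w \geq p \geq 2$, $\Delta > 0$ and $0 < \epsilon \leq c\min(1, \Delta^{3/4})$.
	Consider algorithms which make at most
	\begin{align*}
		c\,\Delta\,\epsilon^{-5/3}
	\end{align*}
	queries of width $w$ and then output a point of $\calM$.
	\begin{enumerate}
		\item There exist $n \leq Cw\Delta^6\epsilon^{-16}$ and $Y_0$ such that every deterministic algorithm fails to output an $\epsilon$-solution for some $A$ satisfying Assumption~\ref{assu:main}.
		\item For every $\delta > 0$ there exist $n$, $Y_0$ and a distribution over matrices $A$ satisfying Assumption~\ref{assu:main} on which every randomized algorithm outputs an $\epsilon$-solution with probability at most $\delta$.
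	\end{enumerate}
\end{theorem}

The number of queries depends on neither $p$ nor $w$.
With $w = p \geq 2C\Delta^6\epsilon^{-16}$, the first part has $p(p+1)/2 > n$.
It thus covers ranks for which, generically, second-order critical points of~\eqref{eq:P} are global minimizers \citep{boumal2016}.
In the second part we do not bound $n$, so that part rules out dimension-free guarantees only.

\subsection*{Main upper bound}

\begin{theorem} \label{thm:upper}
	Let $\epsilon \in (0, 1]$.
	There is a deterministic algorithm which, for all $n$ and $p$ and under Assumption~\ref{assu:main}, outputs an $\epsilon$-solution after $O(\Delta\epsilon^{-5/3} + \epsilon^{-1/3})$ queries of width $p$.
	The hidden constant is universal.
\end{theorem}

In the range of Theorem~\ref{thm:lower} the first term dominates, so the bounds agree up to a constant factor.
The algorithm minimizes non-convex functions over subspaces it has already explored.
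Its purpose is to certify that the lower bound is tight; it is not a practical method.

\subsection*{Related literature}

Lower bounds for critical points by way of chains originate with \citet{carmon2020,carmon2021}.
The latter paper uses a scalar potential with one minimizer and one degenerate critical point, so that each variable is stuck until its predecessor moves.
The closest work to ours is that of \citet{zhou2026}, who obtained the sharp Euclidean exponents $7/4$ and $5/3$ by linking such variables through long quadratic chains.
We take this architecture and its scaling from these papers.
Randomized versions for general smooth functions are due to \citet{zhang2026} and \citet{zhousugiyama2026}.
The preprint \citet{barrier2026} proves an $\Omega(\epsilon^{-2})$ bound for constrained problems by building a chain into the feasible set, whereas our feasible set is fixed.

Three further steps are needed for~\eqref{eq:P}.
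First, a degenerate potential must arise from the spheres themselves; we obtain one from a pair of nearby unit vectors.
Second, $f$ is invariant under rotations of $\reals^p$, and a product of spheres forces many saddle points.
We must control every approximate critical point below the initial level, at every rank.
Third, the usual argument hides a chain with a rotation of the variables, but general rotations of $\reals^n$ do not preserve $\calM$.

Lower bounds for matrix--vector products go back to \citet{nemirovsky1992} for linear systems; see \citet{carmonduchi2018} for quadratics on one ball.
Our randomized argument borrows the Gaussian background matrix which \citet{simchowitz2018} use for eigenvectors.
Lower bounds on manifolds have mostly addressed geodesically convex problems under negative curvature \citep{hamilton2021,criscitiello2022}.
Iteration bounds for local methods on~\eqref{eq:P} appear in \citep{mei2017,boumal2019}.
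We are not aware of an earlier query lower bound for critical points of~\eqref{eq:P}.

The exponent $5/3$ first appeared as a Euclidean upper bound, with a logarithmic factor, in \citep{carmon2017}.
Section~\ref{sec:upper} combines their idea with the subspace form of conjugate gradients \citep{nemirovsky1983} and with accumulated regularization \citep{allenzhu2018,lan2023}.

\section{Parameters and hard instances} \label{sec:instances}

We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm.
The $i$th row of a matrix $Y$, seen as a column vector, is $Y_i$.
The symbol $O(x)$ stands for a scalar, vector or matrix whose norm is at most a universal constant times $x$.
With the metric inherited from $\reals^{n\times p}$,
\begin{align}
	\grad f(Y) = AY - \Lambda Y, \qquad \textrm{where $\Lambda$ is diagonal and } \Lambda_{ii} = \inner{(AY)_i}{Y_i}.
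	\label{eq:grad}
\end{align}
Let $e_1, e_2$ be the first two canonical vectors of $\reals^p$, and let $P = I - e_1^{}e_1^\top$.

The construction uses three small universal constants: first $\gamma \in (0, 1/4]$, then $\zeta, \sigma_0 \in (0, \gamma^3]$.
They are subject to finitely many upper bounds, imposed as we go.
No constant hidden in $O(\cdot)$ in Section~\ref{sec:critical} or Appendix~\ref{app:critical} depends on them.
Given a scale $\sigma \in (0, \sigma_0]$ and a number of \emph{stages} $M \geq 1$, set
\begin{align}
	\bs = \sqrt{1-\sigma^2}, \qquad m = \left\lfloor \frac{1}{6\sigma} \right\rfloor, \qquad \eta = \frac{\sigma^4}{M}, \qquad r = 2\lceil \eta^{-2} \rceil, \qquad n = N(r+2),
	\label{eq:params}
\end{align}
where $N \geq \eta^{-4}$ is an integer to be chosen in Section~\ref{sec:lower}.

\paragraph{The initial point.}
Split the $n$ rows into $N$ \emph{cells} of $r+2$ rows.
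In each cell, the rows of $Y_0$ are $\bs e_1 - \sigma e_2$, then $\bs e_1 + \sigma e_2$, then $r$ copies of $e_1$.
Thus $Y_0 = \xi_1^{}e_1^\top + \xi_2^{}e_2^\top$, where $\xi_1, \xi_2 \in \reals^n$ are orthogonal and read $(\bs, \bs, 1, \ldots, 1)$ and $(-\sigma, \sigma, 0, \ldots, 0)$ on each cell.
Let $Q$ be the orthogonal projector onto $\{\xi_1, \xi_2\}^\perp$.
Each cell $c$ supports three orthonormal vectors of $\reals^n$:
\begin{align*}
	a_c = \frac{(1, 1, 0, \ldots, 0)}{\sqrt{2}}, \qquad b_c = \frac{(1, -1, 0, \ldots, 0)}{\sqrt{2}}, \qquad u_c = \frac{(0, 0, 1, -1, \ldots, 1, -1)}{\sqrt{r}}.
\end{align*}
Note that $Qu_c = u_c$.

\paragraph{Placements.}
A \emph{placement} assigns to each stage $j \in \{1, \ldots, M\}$ a list of $3m$ \emph{chain cells} and one \emph{pair cell}, all distinct.
Let $U \in \reals^{n\times d}$, $d = M(3m+2)$, have as columns the vectors $u_c$ of the chain cells and the vectors $a_c, b_c$ of the pair cells.
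We split a matrix $X \in \reals^{d\times p}$ accordingly.
In stage $j$, the block $q_j \in \reals^{3m\times p}$ corresponds to the chain cells, and the rows $z_j, x_j \in \reals^p$ correspond to $a_c, b_c$ respectively.
We write $b_*$ for the vector $b_c$ of the pair cell of stage $M$.

\paragraph{The chain.}
Let $H$ be $\sigma^2I$ plus the Laplacian of the path on $3m$ nodes.
Let $\ell_-, \ell_+ \in \reals^{3m}$ be the indicator vectors of the first $m$ and the last $m$ nodes, scaled to unit norm.
The smallest positive eigenvalue of the Laplacian is $4\sin^2(\pi/6m) \geq 4/(9m^2) \geq 16\sigma^2$.
Hence $\sigma^2H^{-1}$ is within $1/17$, in operator norm, of the projector onto constant vectors, and
\begin{align}
	0 \preceq \sigma^2H^{-1} \preceq I, \qquad \tau := \sigma^2\ell_+^\top H^{-1}\ell_-^{} \geq \frac{1}{3} - \frac{1}{17} \geq \frac{1}{4}.
	\label{eq:tau}
\end{align}
For $X \in \reals^{d\times p}$ and $x_0 \in \reals^p$, define
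\begin{align}
	\calE(X, x_0) = \sum_{j=1}^M \left( \bs^2\|z_j\|^2 - \sigma^2\|x_j\|^2 + \inner{q_j}{Hq_j} - 2\gamma\sigma^2\inner{q_j}{\ell_-^{}x_{j-1}^\top + \ell_+^{}x_j^\top} \right).
	\label{eq:E}
\end{align}
Let $J \in \reals^{d\times d}$ be the symmetric matrix with $\inner{X}{JX} = \calE(X, 0)$.
Its block-diagonal part has spectrum in $[-\sigma^2, 4+\sigma^2]$ and the rest has norm at most $2\gamma\sigma^2$, so $\op{J - I} \leq 4$.
Finally, let $\uin = \sum_k (\ell_-)_k u_{c_k}$, where $c_1, \ldots, c_{3m}$ are the chain cells of stage 1.

\begin{definition} \label{def:hard}
	A \emph{hard matrix} is a matrix $A = QSQ + A_0$ with
	\begin{align*}
		S = I + U(J - I)U^\top + W, \qquad A_0 = -\frac{\sqrt{2}\gamma\sigma^3}{\|\xi_2\|^2}\left( \uin^{}\xi_2^\top + \xi_2^{}\uin^\top \right),
	\end{align*}
	for some placement and some symmetric $W$ with $\op{W} \leq \eta$.
\end{definition}

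Since $\|\xi_2\|^2 = 2N\sigma^2$, a hard matrix has $\op{A} \leq 6$; we rescale at the end.
Also, $f(Y_0) = 0$ because $QY_0 = 0$ and $Y_0^\top\uin = 0$.
The freedom to choose $W$ is what will allow us to hide the placement.

\paragraph{Levels.}
Order the columns of $U$ into $M(m+3)$ \emph{levels}, stage after stage.
Within a stage, the first $m$ chain cells form one level, each of the next $m$ forms its own level, the last $m$ form one level, and the pair cell forms one level.
Then $J$ only couples equal or consecutive levels, $A_0$ only involves level 1, and $b_*$ belongs to the last level.

\section{Approximate critical points of the hard instances} \label{sec:critical}

Informally, the first two rows of a pair cell act as a switch.
At $Y_0$ every switch is ``off'', resting at a degenerate critical point.
The term $A_0$ pushes the first switch, and a switch that is ``on'' pushes the next one through a chain.
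Each chain variable is spread over $r$ rows, so that it is almost unaffected by the constraints.
The next proposition shows that the gradient cannot be small until the last switch has moved.

\begin{proposition} \label{prop:critical}
	Let $A$ be a hard matrix.
	Then $\min_\calM f \geq -42M\sigma^4$.
	Moreover, if $Y \in \calM$ satisfies $f(Y) \leq 0$ and $\|\grad f(Y)\| \leq \zeta\sigma^3$, then
	\begin{align}
		\|QY\| \leq 9\sqrt{M} \qquad \textrm{ and } \qquad \|(QY)^\top b_*\| \geq \sigma/2.
		\label{eq:found}
	\end{align}
\end{proposition}

The proof uses three lemmas, proved in Appendix~\ref{app:critical}.
To each $Y \in \calM$ we associate
\begin{align*}
	\psi_k = \frac{Y^\top\xi_k}{\|\xi_k\|^2}, \qquad D = QY = Y - \xi_1^{}\psi_1^\top - \xi_2^{}\psi_2^\top, \qquad X = \frac{U^\top D}{\sqrt{2}}, \qquad x_0 = \sigma\psi_2.
\end{align*}
If $y, y'$ are the first two rows of $Y$ in the pair cell of stage $j$, let $\alpha_j = (y+y')/2$ and $\beta_j = (y-y')/2$.
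Then
\begin{align}
	\inner{\alpha_j}{\beta_j} = 0, \qquad \|\alpha_j\|^2 + \|\beta_j\|^2 = 1, \qquad z_j = \alpha_j - \bs\psi_1, \qquad x_j = \beta_j + \sigma\psi_2.
	\label{eq:pair}
\end{align}
Multiplying $Y$ on the right by an orthogonal matrix changes none of the quantities in Proposition~\ref{prop:critical}.
The first lemma uses this freedom.

\begin{lemma}[The sublevel set] \label{lem:sublevel}
	If $A$ is a hard matrix and $f(Y) \leq 0$, then $\|D\| \leq 9\sqrt{M}$ and $f(Y) \geq \frac{\sigma^2}{8}\|D\|^2 - 42M\sigma^4$.
	After multiplication on the right by a suitable orthogonal matrix, $Y$ is \emph{aligned}, meaning that $P\psi_1 = 0$ and $\psi_k = e_k + O(\sigma^6)$ for $k = 1, 2$.
\end{lemma}

For aligned $Y$, the \emph{signal} of stage $j$ is $s_j = e_2 + P\beta_j/\sigma$; it vanishes at $Y_0$.
We also set $s_0 = e_2$ and $s_{M+1} = 0$.
The second lemma eliminates the chain variables.

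\begin{lemma}[Equations for the pairs] \label{lem:equations}
	Let $A$ be a hard matrix, and let $Y$ be aligned with $f(Y) \leq 0$ and $\|\grad f(Y)\| \leq \zeta\sigma^3$.
	For each stage $j$ there exist $\kappa, \nu \in \reals$ and $\tau_j \in [0, 2]$ such that $(\alpha, \beta) = (\alpha_j, \beta_j)$ satisfies
	\begin{align}
		(1-\kappa)\alpha - \nu\beta = g, \qquad \nu\alpha + \kappa\beta = -h,
		\label{eq:system}
	\end{align}
	where $g = \bs^3e_1 + O((\zeta+\sigma)\sigma^3)$ and
	\begin{align}
		h = \sigma^3\left( e_2 + \gamma^2(\tau s_{j-1} + \tau_js_j + \tau s_{j+1}) + O(\zeta+\sigma) \right).
		\label{eq:h}
	\end{align}
\end{lemma}

The third lemma describes all solutions of~\eqref{eq:system}, including those far from the initial position.
For example, its first alternative covers pairs whose two vectors are nearly antipodal.

\begin{lemma}[One pair] \label{lem:pair}
	There is a universal $\theta_0 > 0$ such that the following holds for $\sigma \leq \theta \leq \theta_0$.
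	Let $\alpha, \beta \in \reals^p$ be orthogonal with $\|\alpha\|^2 + \|\beta\|^2 = 1$.
	Assume~\eqref{eq:system} holds for some $\kappa, \nu \in \reals$, with $\|g - \bs^3e_1\| \leq \theta^3$ and $\|h\| \leq \theta^3$.
	Then at least one of the following is true:
	\begin{enumerate}
		\item $P\beta = O(\theta^3)$;
		\item $P\beta = O(\theta)$ and $\frac{1}{2}\left( \|P\beta\|^2 - 3\sigma^2 \right)P\beta = Ph + O(\theta^4)$.
	\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
	The bounds on $\min f$ and $\|QY\|$ follow from Lemma~\ref{lem:sublevel}, which also lets us assume $Y$ is aligned.

	We first bound the signals.
	Let $s_{\max} = \max_j\|s_j\|$, so that $1 \leq s_{\max} \leq 2/\sigma$.
	By~\eqref{eq:h} and $\gamma \leq 1/4$, every stage has $\|h\| \leq 2s_{\max}\sigma^3$.
	Thus Lemma~\ref{lem:pair} applies to all stages with $\theta = (2s_{\max})^{1/3}\sigma \leq (4\sigma^2)^{1/3}$.
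	Both alternatives give $P\beta_j = O(\theta)$, hence $s_{\max} \leq 1 + O(s_{\max}^{1/3})$.
	It follows that $s_{\max} = O(1)$ and $\theta = O(\sigma)$.

	Let $t_j = \inner{s_j}{e_2}$, and call a stage $j \in \{1, \ldots, M\}$ \emph{off} if $t_j < 1/2$.
	The first alternative of Lemma~\ref{lem:pair} implies $t_j = 1 + O(\sigma^2)$, so a stage which is off obeys the second.
	Divide that equation by $\sigma^3$ and take its inner product with $e_2$.
	Since $t_j - 1 < 0$, the left-hand side becomes
	\begin{align*}
		\tfrac{1}{2}\left( \|s_j - e_2\|^2 - 3 \right)(t_j - 1) \leq \tfrac{1}{2}\left( (t_j-1)^2 - 3 \right)(t_j - 1) = 1 + \tfrac{1}{2}t_j^2(t_j - 3) \leq 1 - t_j^2.
	\end{align*}
	Using~\eqref{eq:h} on the right-hand side and $\zeta, \sigma \leq \gamma^3$, we find that
	\begin{align}
		t_j^2 + \gamma^2(\tau t_{j-1} + \tau_jt_j + \tau t_{j+1}) \leq O(\gamma^3) \qquad \textrm{whenever stage $j$ is off.}
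		\label{eq:off}
	\end{align}
	As $s_{\max} = O(1)$, this shows that $t_j = O(\gamma)$ for stages which are off.
	Consequently, $t_j \geq -O(\gamma)$ for all $j \in \{0, \ldots, M+1\}$.

	Suppose some stage is off, and let $j$ be the first one.
	Then $t_{j-1} \geq 1/2$ (recall $t_0 = 1$), and~\eqref{eq:off} together with $\tau \geq 1/4$ yields $\gamma^2/8 \leq O(\gamma^3)$.
	This is false for $\gamma$ small enough.
	Therefore $t_M \geq 1/2$, and~\eqref{eq:pair} gives
	\begin{align*}
		\|D^\top b_*\| = \sqrt{2}\|x_M\| \geq \sqrt{2}\left( \sigma t_M - O(\sigma^7) \right) \geq \sigma/2. &\qedhere
	\end{align*}
\end{proof}

\section{The lower bound} \label{sec:lower}

It remains to show that an algorithm cannot achieve~\eqref{eq:found} with fewer queries than there are levels.
The proof of Theorem~\ref{thm:lower} relies on two propositions to that effect, stated right after it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
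	Set $\sigma = (6\epsilon/\zeta)^{1/3}$ and $M = \lfloor \Delta/(7\sigma^4) \rfloor$.
	If $c$ is small enough, then $\sigma \leq \sigma_0$, $M \geq 1$ and $Mm \geq \Delta/(168\sigma^5) \geq c\Delta\epsilon^{-5/3}$.
	Let $A$ be a hard matrix.
	By Proposition~\ref{prop:critical}, the matrix $A/6$ and the point $Y_0$ satisfy Assumption~\ref{assu:main}, and every $\epsilon$-solution for $A/6$ satisfies~\eqref{eq:found}.
	Queries to $A/6$ and to $A$ are equivalent.

	The first claim now follows from Proposition~\ref{prop:det}.
	Indeed, $\eta^{-1} = M/\sigma^4 \leq \Delta\epsilon^{-8/3}$, so $n = N(r+2) = O(w\eta^{-6}) = O(w\Delta^6\epsilon^{-16})$.
	The second claim follows from Proposition~\ref{prop:rand}.
\end{proof}

In both propositions, we tell the algorithm the cells of level 1.
It then knows $A_0$ and can obtain $AV = QS(QV) + A_0V$ from one product with $S$.
We may therefore assume that it queries $S$ directly, and that it does so exactly $T = Mm$ times.
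The level of $b_*$ is $M(m+3) > T+1$.

\begin{proposition}[Deterministic algorithms] \label{prop:det}
	Let $N = \lceil 146w\eta^{-4} \rceil$.
	For every deterministic algorithm making $T = Mm$ queries of width $w$, there is a hard matrix on which its output violates~\eqref{eq:found}.
\end{proposition}
\begin{proof}
	We choose the placement while the algorithm runs.
	We answer according to $S = I + \tilde U(J - I)\tilde U^\top$, where $\tilde U$ is a small perturbation of $U$.
	Place level 1 anywhere, and leave its columns unperturbed.

	After receiving query $V_t$, let $\Pi$ be the orthogonal projector onto the span of the columns of $V_1, \ldots, V_t$.
	Call a cell $c$ \emph{exposed} if one of $\Pi a_c, \Pi b_c, \Pi u_c$ has norm larger than $\eta/(12\sqrt{d})$.
	Place level $t+1$ in unused cells which are not exposed.
	For each of its columns $u$ in $U$, let the corresponding column of $\tilde U$ be $u - \Pi u$.
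	After receiving the output $Y$, treat $QY$ as a further query $V_{T+1}$ and place all remaining levels in the same way.

	There are always enough cells.
	The vectors $a_c, b_c, u_c$ of all cells are orthonormal and $\Pi$ has rank at most $(T+1)w \leq dw$, so at most $144wd^2\eta^{-2}$ cells are exposed.
	At most $d$ cells are needed in total, and $d \leq M/\sigma \leq 1/\eta$.

	Columns of $\tilde U$ of level larger than $t$ are orthogonal to $V_t$.
	Since $J$ only couples neighboring levels, $SV_t$ involves only columns of level at most $t+1$.
	These are fixed by the time we answer, so all answers agree with the final matrix $S$.

	By construction, $\op{\tilde U - U} \leq \eta/12$.
	Thus $W = \tilde U(J-I)\tilde U^\top - U(J-I)U^\top$ has $\op{W} \leq \eta$, and $S$ defines a hard matrix.
	Finally, the perturbed version of $b_*$ is orthogonal to $QY$.
	If $\|QY\| \leq 9\sqrt{M}$, it follows that $\|(QY)^\top b_*\| \leq 9\eta\sqrt{M} < \sigma/2$.
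\end{proof}

A random placement does not suffice against randomized algorithms: with $W = 0$, a single product with a Gaussian vector reveals which cells are used.
We let $W$ be a faint Gaussian matrix.
The information about higher levels that leaks through each query is then of the same order in $n$ as the noise.

\begin{proposition}[Randomized algorithms] \label{prop:rand}
	Fix $\sigma, M, p, w$ and $\delta > 0$.
	For all $N$ large enough, there is a distribution over hard matrices on which every randomized algorithm making $T = Mm$ queries of width $w$ achieves~\eqref{eq:found} with probability at most $\delta$.
\end{proposition}
\begin{proof}
	Draw the cells independently and uniformly.
	Let $W = \frac{\eta}{3\sqrt{2n}}(Z + Z^\top)$, where $Z$ has independent standard Gaussian entries, and define $S$ and $A$ by the formulas of Definition~\ref{def:hard}.
	With probability tending to one as $N \to \infty$, the cells are distinct and $\op{Z} \leq 2.1\sqrt{n}$, in which case $A$ is a hard matrix.
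	The announced distribution is the law of $A$ conditioned on that event.
	By averaging over the algorithm's randomness, it suffices to show the following under the unconditioned law $\PP$: for any sequence of deterministic algorithms indexed by $N$, the probability of~\eqref{eq:found} tends to zero.

	\emph{The observations.}
	By Gram--Schmidt and padding, we may assume that the queried columns $v_1, \ldots, v_{Tw}$ are orthonormal.
	Let $\Pi_k$ project onto $\{v_1, \ldots, v_{k-1}\}^\perp$.
	Since $S$ is symmetric, $Sv_k$ is determined by $o_k = \Pi_kSv_k$ and the earlier answers.
	Let $\mathcal{F}_k$ be generated by all the cells and by $o_1, \ldots, o_k$.
	Given $\mathcal{F}_{k-1}$, the observation $o_k$ is Gaussian with
	\begin{align}
		\textrm{mean } \ \Pi_k\left( v_k + U(J-I)U^\top v_k \right) \qquad \textrm{ and covariance } \ \frac{\eta^2}{9n}\left( \Pi_k + v_k^{}v_k^\top \right).
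		\label{eq:law}
	\end{align}
	This standard fact (see \citealp{simchowitz2018}) follows by induction on $k$.
	Indeed, the law of $W$ is invariant under orthogonal conjugation, and in an orthonormal basis starting with $v_k$ the first column is independent of the complementary principal block.

	\emph{An idealized experiment.}
	Define a second law $\QQ$ by one change: if $v_k$ belongs to query $t$, set to zero the entries of $U^\top v_k$ of level larger than $t$ in~\eqref{eq:law}.
	Under $\QQ$, the answer to query $t$ is generated using only cells of level at most $t+1$.
	By induction, query $t$ is independent of the cells of level larger than $t$, and the output $Y$ is independent of $b_*$.

	If $u$ is one of $a_c, b_c, u_c$ for a uniformly random cell $c$ independent of $v$, then the expectation of $\inner{u}{v}^2$ over $c$ is at most $\|v\|^2/N$.
	This has two consequences.
	First, by Markov's inequality, the event~\eqref{eq:found} has $\QQ$-probability at most $324M/(\sigma^2N)$, which tends to zero.
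	Second, let $\chi_k$ be the squared distance between the conditional means of $o_k$ under $\PP$ and $\QQ$, measured with the inverse of their common covariance on the range of $\Pi_k$.
	Using $\op{U}^2 \leq d$ and $\op{J-I} \leq 4$, we get
	\begin{align}
		\mathbb{E}_\QQ[\chi_k] \leq \frac{9n}{\eta^2} \cdot 16d \cdot \frac{d}{N} = \frac{144(r+2)d^2}{\eta^2},
		\label{eq:chi}
	\end{align}
	which does not depend on $N$.

	\emph{Comparison.}
	We claim that, for each $k$ and each sequence of events $\mathcal{A}_N \in \mathcal{F}_k$ with $\QQ(\mathcal{A}_N) \to 0$, we have $\PP(\mathcal{A}_N) \to 0$.
	(This is contiguity in the sense of Le Cam.)
	The case $k = Tw$ concludes the proof.
	The claim holds for $k = 0$, as the cells have the same law under $\PP$ and $\QQ$.
	Assume it holds for $k-1$.
	Let $\pi_N = \QQ(\mathcal{A}_N \mid \mathcal{F}_{k-1})$ and $\omega_N = \max(\QQ(\mathcal{A}_N), 1/N)$.
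	The likelihood ratio of the two conditional Gaussian laws has second moment $e^{\chi_k}$ under $\QQ$, so Cauchy--Schwarz gives
	\begin{align*}
		\PP(\mathcal{A}_N \mid \mathcal{F}_{k-1}) \leq \sqrt{e^{\chi_k}\pi_N}.
	\end{align*}
	The event $\mathcal{B}_N = \{\pi_N > \omega_N^{1/2}\} \cup \{e^{\chi_k} > \omega_N^{-1/4}\}$ belongs to $\mathcal{F}_{k-1}$.
	Its $\QQ$-probability tends to zero by Markov's inequality and~\eqref{eq:chi}, hence so does its $\PP$-probability.
	Therefore $\PP(\mathcal{A}_N) \leq \PP(\mathcal{B}_N) + \omega_N^{1/8} \to 0$.
\end{proof}

\section{A matching algorithm} \label{sec:upper}

This section is independent of the previous three, and $A$ is now any matrix with $\op{A} \leq 1$.
That bound does not control the multipliers $\Lambda$ in~\eqref{eq:grad}, so the Riemannian Lipschitz constants of $f$ may grow with $n$.
For this reason we work with a Moreau envelope rather than with pullbacks.

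Let $B = 2I - A$, so that $I \preceq B \preceq 3I$, and equip $\reals^{n\times p}$ with $\inner{X}{X'}_B = \inner{X}{BX'}$.
On $\calM$ we have $f(Y) = n - \frac{1}{2}\|Y\|_B^2$.
For $X \in \reals^{n\times p}$, define
\begin{align}
	\varphi(X) = \min_{Y \in \calM} \left( f(Y) + \tfrac{1}{2}\|X - Y\|_B^2 \right) = n + \tfrac{1}{2}\|X\|_B^2 - \sum_{i=1}^n\|(BX)_i\|.
	\label{eq:envelope}
\end{align}
A minimizer $Y(X)$ is obtained by normalizing the rows of $BX$, with $e_1$ in place of zero rows.
The function $\varphi$ is continuous and coercive, $\varphi \leq f$ on $\calM$, and $f(Y(X)) \leq \varphi(X)$.
Let $G(X) = X - Y(X)$.
Using $Y(X)$ as a candidate in~\eqref{eq:envelope} shows that
\begin{align}
	\varphi(X + V) \leq \varphi(X) + \inner{G(X)}{V}_B + \tfrac{1}{2}\|V\|_B^2 \qquad \textrm{for all } X, V.
	\label{eq:descent}
\end{align}
In particular, $G$ is the gradient of $\varphi$ for $\inner{\cdot}{\cdot}_B$ wherever $\varphi$ is differentiable.
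Moreover, $AY(X) = 2Y(X) - BX + BG(X)$, and the first two terms are normal to $\calM$ at $Y(X)$.
Thus,
\begin{align}
	\|\grad f(Y(X))\| \leq \sqrt{3}\,\|G(X)\|_B.
	\label{eq:transfer}
\end{align}

Algorithm~\ref{algo:main} maintains a linear subspace $\calV \subseteq \reals^{n\times p}$ on which $B$ is known.
Adding one matrix to $\calV$ costs one query.
Evaluating $\varphi$, $Y(\cdot)$ and $G$ on $\calV$ costs none.
With a large universal constant $C_1 \geq 8$ and then a small one $c_1 > 0$, the parameters are
\begin{align*}
	\sigma = c_1\epsilon^{1/3}, \qquad \mu_i = 4^{i-1}C_1\sigma^2, \qquad k_i = \lceil 90/\sqrt{\mu_i} \rceil, \qquad i_* = \min\{i : \mu_i \geq 1\}.
\end{align*}
We take $c_1$ small enough that $\mu_1 \leq 1$ and $\sigma \leq 1/48$.

\begin{algorithm}[t]
	\caption{Subspace method for~\eqref{eq:P}, with input $Y_0 \in \calM$}
	\label{algo:main}
	\begin{algorithmic}[1]
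		\State $X_0 \gets Y_0$, $\calV \gets \operatorname{span}(Y_0)$, $\varphi_0 \gets \varphi$, $G_0 \gets G$
		\Loop \Comment{One epoch}
			\State Let $Y'$ be $Y(X_0)$ with one row negated, at an index where $BX_0$ has a shortest row
			\State Add $Y(X_0)$ and $Y'$ to $\calV$
			\For{$i = 1, \ldots, i_*$}
				\State $\varphi_i(X) := \varphi_{i-1}(X) + \frac{\mu_i}{2}\|X - X_{i-1}\|_B^2$ and $G_i(X) := G_{i-1}(X) + \mu_i(X - X_{i-1})$
				\For{$k = 1, \ldots, k_i$}
					\State Let $Z_k$ minimize $\varphi_i$ over $\calV$, then add $G_i(Z_k)$ to $\calV$
				\EndFor
				\State $X_i \gets Z_{k_i}$
			\EndFor
			\If{$\min_\calV\varphi \geq \varphi(X_0) - \sigma^4$}
				\State \textbf{return} $Y(X_{i_*})$
			\EndIf
			\State $X_0 \gets$ a minimizer of $\varphi$ over $\calV$
		\EndLoop
	\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
	An epoch costs $2 + \sum_ik_i = O(1/\sigma)$ queries.
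	Every epoch but the last lowers $\varphi(X_0)$ by more than $\sigma^4$.
	Since $\varphi(Y_0) \leq f(Y_0)$ and $\varphi \geq \min f$, there are at most $1 + \Delta/\sigma^4$ epochs.
	This gives the announced count.
	By Proposition~\ref{prop:epoch} below, the output has cost at most $\varphi(X_{i_*}) \leq f(Y_0)$.
	By the same proposition and~\eqref{eq:transfer}, its gradient has norm $O(\sigma^3)$, which is at most $\epsilon$ if $c_1$ is small enough.
\end{proof}

\begin{proposition}[The last epoch] \label{prop:epoch}
	When Algorithm~\ref{algo:main} returns, $\varphi(X_{i_*}) \leq \varphi(X_0)$ and $\|G(X_{i_*})\|_B = O(\sigma^3)$, with a constant independent of $c_1$.
\end{proposition}

The proof needs one lemma, a variant of an observation of \citet{carmon2017}: if a function with bounded fourth derivative cannot decrease much, then it is nearly convex.
It is proved in Appendix~\ref{app:upper}.

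\begin{lemma} \label{lem:line}
	Let $h$ be four times continuously differentiable on $[-2\sigma, \frac{5}{2}\sigma]$, with $|h''''| \leq L_3$, $h \geq -\sigma^4$ and $h(0) \leq 0$.
	Then $h(t) \geq h(0) + h'(0)t - (1 + L_3)\sigma^2t^2$ for all $t \in [0, \sigma]$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
	Let $\calV_*$ be the final subspace, so that $\varphi \geq \varphi(X_0) - \sigma^4$ on $\calV_*$.
	Orthogonality and distances refer to $\inner{\cdot}{\cdot}_B$.

	\emph{Smoothness near $X_0$.}
	Let $\lambda$ be the smallest row norm of $BX_0$.
	At $X = X_0$, the function minimized in~\eqref{eq:envelope} takes the value $\varphi(X_0)$ at $Y(X_0)$ and $\varphi(X_0) + 2\lambda$ at $Y'$.
	These two points belong to $\calV_*$ and are at distance at least 2 from each other.
	Therefore,
	\begin{align*}
		2\varphi(X_0) - 2\sigma^4 \leq f(Y(X_0)) + f(Y') \leq 2\varphi(X_0) + 2\lambda - \tfrac{1}{4}\|Y(X_0) - Y'\|_B^2 \leq 2\varphi(X_0) + 2\lambda - 1,
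	\end{align*}
	and $\lambda \geq 1/4$.
	It follows that all rows of $BX$ have norm at least $1/8$ when $\|X - X_0\|_B \leq 1/16$.
	On that ball $\varphi$ is smooth.
	Its fourth derivative along a direction $V$ with $\|V\|_B = 1$ is $O(\sum_i\|(BV)_i\|^4)$, hence bounded by a universal constant $L_3$.

	\emph{Convexity.}
	Let $\mathcal{L} = \{X \in \calV_* : \varphi_1(X) \leq \varphi(X_0)\}$.
	Points of $\mathcal{L}$ satisfy $\frac{\mu_1}{2}\|X - X_0\|_B^2 \leq \sigma^4$, so they lie within $\sigma/2$ of $X_0$.
	Given $X, X' \in \mathcal{L}$, apply Lemma~\ref{lem:line} to $\varphi - \varphi(X_0)$ on the unit-speed line from $X$ through $X'$.
	The relevant segment stays within $3\sigma \leq 1/16$ of $X_0$.
	With $C_1 \geq 2(1 + L_3)$, the first regularizer absorbs the error term, and
	\begin{align}
		\varphi_i(X') \geq \varphi_i(X) + \inner{G_i(X)}{X' - X}_B \qquad \textrm{for all } X, X' \in \mathcal{L} \textrm{ and } i \geq 1.
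		\label{eq:convex}
	\end{align}
	Now $\varphi_i(X_i) \leq \varphi_i(X_{i-1}) = \varphi_{i-1}(X_{i-1}) \leq \cdots \leq \varphi(X_0)$, and $\varphi \leq \varphi_1 \leq \varphi_i$.
	This proves the first claim.
	It also shows that $\mathcal{L}$ contains every $Z_k$ and every minimizer of $\varphi_i$ over $\calV_*$.

	\emph{Progress.}
	Let $\delta_i = 16^{-i}\sigma^4$.
	We show by induction that $\varphi_i(X_i) - \min_{\calV_*}\varphi_i \leq \delta_i$; this holds for $i = 0$.
	Let $X^*$ minimize $\varphi_i$ over $\calV_*$.
	The induction hypothesis implies $\varphi_i(X_{i-1}) - \varphi_i(X^*) \leq \delta_{i-1}$, and also
	\begin{align}
		\frac{\mu_i}{2}\|X - X_{i-1}\|_B^2 \leq \varphi_{i-1}(X_{i-1}) - \varphi_{i-1}(X) \leq \delta_{i-1} \qquad \textrm{for } X \in \{X^*, X_i\}.
		\label{eq:distance}
	\end{align}
	Since $\sum_i\mu_i \leq 6$, inequality~\eqref{eq:descent} holds for $\varphi_i$ and $G_i$ with $\frac{7}{2}$ in place of $\frac{1}{2}$.
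	Hence $g_k = G_i(Z_k)$ is orthogonal to the subspace over which $Z_k$ is optimal, which contains $g_1, \ldots, g_{k-1}$ and $Z_k - X_{i-1}$.
	For the same reason, adding $g_k$ lowers the minimum of $\varphi_i$ by at least $\|g_k\|_B^2/14$, so that
	\begin{align}
		\sum_{k=1}^{k_i}\|g_k\|_B^2 \leq 14\delta_{i-1}.
		\label{eq:sumg}
	\end{align}
	Use~\eqref{eq:convex}, orthogonality, \eqref{eq:distance} and~\eqref{eq:sumg} in turn:
	\begin{align*}
		k_i\left( \varphi_i(X_i) - \varphi_i(X^*) \right) \leq \sum_k\inner{g_k}{Z_k - X^*}_B = \Big\langle \sum_kg_k, X_{i-1} - X^* \Big\rangle_B \leq \frac{\sqrt{28}\,\delta_{i-1}}{\sqrt{\mu_i}}.
	\end{align*}
	As $16\sqrt{28} \leq 90$, the induction is complete.

	\emph{The gradient.}
	The bounds $\sqrt{2\delta_{i-1}/\mu_i}$ on $\|X_i - X_{i-1}\|_B$ from~\eqref{eq:distance} shrink by a factor of 8 at each step.
	Thus, $\mu_i\|X_{i_*} - X_{i-1}\|_B \leq 2\sqrt{2\mu_i\delta_{i-1}} = O(2^{-i}\sigma^3)$.
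	By~\eqref{eq:sumg} and $\mu_{i_*} \geq 1$, we also have $\|G_{i_*}(X_{i_*})\|_B^2 \leq 14\mu_{i_*}\delta_{i_*-1} = O(\sigma^6)$.
	Conclude with the identity $G(X_{i_*}) = G_{i_*}(X_{i_*}) - \sum_i\mu_i(X_{i_*} - X_{i-1})$.
\end{proof}

\section{Discussion of the main results}

\subsection*{About geometry}

Let the spheres have radius $R$, and let $\op{A} \leq L$.
Rescaling turns Theorems~\ref{thm:lower} and~\ref{thm:upper} into the dimension-free complexity
\begin{align}
	\Theta\!\left( \frac{\Delta L^{2/3}}{R^{1/3}\epsilon^{5/3}} \right) \qquad \textrm{for } \epsilon \leq c\min\!\left( LR,\ \Delta^{3/4}L^{1/4}R^{-1/2} \right).
	\label{eq:scaled}
\end{align}
For $p \geq 3$, the largest sectional curvature of $\calM$ is $K = R^{-2}$, and~\eqref{eq:scaled} reads $\Theta(\Delta L^{2/3}K^{1/6}\epsilon^{-5/3})$.
Any guarantee phrased in terms of the ambient smoothness of the cost must therefore deteriorate as the spheres become more curved.

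Yet intrinsic curvature is not the cause: for $p = 2$ the manifold is flat, and~\eqref{eq:scaled} is unchanged.
\citet[\S7]{criscitiello2020} observe that their curvature hypotheses are intrinsic conditions on a set of equality constraints.
A linear subspace and a flat torus both meet those conditions with all bounds equal to zero.
For quadratic costs, the optimal exponent is $1$ on the former and $5/3$ on the latter.

These statements do not settle whether curvature must appear in bounds phrased with \emph{Riemannian} Lipschitz constants, because those constants already depend on $R$.

\subsection*{About the hard instances}

One might suspect that the lower bound exploits large Riemannian Lipschitz constants.
For $\Delta \leq 1$, this is not so in the region where descent methods operate.
Indeed, let $A$ be a hard matrix and $f(Y) \leq 0$.
Lemma~\ref{lem:sublevel} gives $\|D\|^2 = O(M\sigma^2)$, hence $\inner{D}{SD} \leq -\inner{Y}{A_0Y} = O(\sigma^3\|D\|) = O(M\sigma^4)$.
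Inequality~\eqref{eq:Elower} below shows that $0 \preceq S + 2\sigma^2I \preceq 6I$.
It follows that $\|SD\|^2 = O(M\sigma^4)$, and then $\|AY\|^2 = O(M\sigma^4) = O(\Delta)$.
The covariant derivatives of the inclusion of $\calM$ in $\reals^{n\times p}$ act row by row, so they are bounded independently of $n$ and $p$.
Therefore, within distance one of the sublevel set of $Y_0$, each covariant derivative of $f$ is bounded by a constant depending only on its order.
We make no such claim on all of $\calM$.

The initial point is part of the instance.
Our results concern the worst case for a given gap $\Delta$; they do not describe the behavior of local methods from a random initialization.

\section{Conclusions and perspectives}

For problem~\eqref{eq:P}, the dimension-free rate $\epsilon^{-7/4}$ of Riemannian acceleration can be lowered to exactly $\epsilon^{-5/3}$.
Knowing that the cost is quadratic brings nothing beyond what third-order smoothness brings in Euclidean space.
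Raising the rank, widening the queries and randomizing do not help either.

The main question left open concerns moderate dimension.
Theorem~\ref{thm:lower} excludes deterministic algorithms with a smaller exponent even if polylogarithmic factors in $n$ are allowed.
It does not exclude randomized algorithms of that kind.
\begin{quote}
	\emph{Can a randomized algorithm beat the exponent $5/3$ for~\eqref{eq:P} at the price of a factor polylogarithmic in $n$?}
\end{quote}
It would also be interesting to know whether the same exponent governs quadratic costs on Stiefel manifolds.
Our construction relies on the product structure of $\calM$ and does not apply there directly.

\appendix

\section{Proofs from Section~\ref{sec:critical} about the hard instances} \label{app:critical}

\begin{proof}[Proof of Lemma~\ref{lem:sublevel}]
	Since $Y^\top\uin = D^\top\uin = \sqrt{2}\,q_1^\top\ell_-$, Definition~\ref{def:hard} gives
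	\begin{align*}
		f(Y) = \calE(X, x_0) + \tfrac{1}{2}\|D - UU^\top D\|^2 + \tfrac{1}{2}\inner{D}{WD}.
	\end{align*}
	We have $H \succeq \sigma^2I$, the vectors $\ell_\pm$ are orthonormal, and $\gamma \leq 1/4$.
	The cross term of stage $j$ in~\eqref{eq:E} is therefore at least $-\frac{\sigma^2}{2}\|q_j\|^2 - \frac{\sigma^2}{8}(\|x_{j-1}\|^2 + \|x_j\|^2)$, and
	\begin{align}
		\calE(X, x_0) \geq \sum_{j=1}^M\left( \bs^2\|z_j\|^2 - \tfrac{5}{4}\sigma^2\|x_j\|^2 + \tfrac{1}{2}\sigma^2\|q_j\|^2 \right) - \sigma^2\|x_0\|^2.
		\label{eq:Elower}
	\end{align}
	Split off $\frac{\sigma^2}{2}\|X\|^2 = \frac{\sigma^2}{4}\|U^\top D\|^2$ and use $\eta \leq \sigma^2/4$ to obtain
	\begin{align}
		f(Y) \geq \frac{\sigma^2}{8}\|D\|^2 + \sum_{j=1}^M\left( \tfrac{1}{2}\|z_j\|^2 - 2\sigma^2\|x_j\|^2 \right) - \sigma^2\|x_0\|^2.
		\label{eq:flower}
	\end{align}
	The vector $x_0 = \sigma\psi_2$ is an average over all cells of half-differences of unit vectors.
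	Thus $\|x_0\| \leq 1$, and $\|x_j\| \leq 2$ by~\eqref{eq:pair}.
	If $f(Y) \leq 0$, then~\eqref{eq:flower} yields $\|D\|^2 \leq 8(8M+1) \leq 81M$.

	In some cell, all rows of $D$ then have norm at most $9\sqrt{M/N} = O(\sigma^8)$.
	The rows of $Y$ in that cell have unit norm, so the three vectors $\psi_1$ and $\bs\psi_1 \pm \sigma\psi_2$ have squared norm $1 + O(\sigma^8)$.
	Taking the sum and the difference of the last two relations shows that $\|\psi_2\|^2 = 1 + O(\sigma^6)$ and $\inner{\psi_1}{\psi_2} = O(\sigma^7)$.
	Gram--Schmidt applied to $\psi_1, \psi_2$ provides an orthogonal matrix which aligns $Y$.

	Assume $Y$ is aligned, and let $t = \|\beta_j\|^2 - \sigma^2 = \bs^2 - \|\alpha_j\|^2$.
	Then $\|\alpha_j - \bs e_1\| \geq |\|\alpha_j\| - \bs| \geq |t|/2$ and $\|\beta_j + \sigma e_2\|^2 \leq 2t + 4\sigma^2$.
	By~\eqref{eq:pair}, the $j$th summand in~\eqref{eq:flower} is at least
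	\begin{align*}
		\tfrac{1}{8}t^2 - 4\sigma^2t - 8\sigma^4 - O(\sigma^6) \geq -40\sigma^4 - O(\sigma^6).
	\end{align*}
	Since $\sigma^2\|x_0\|^2 = \sigma^4 + O(\sigma^6)$, the lower bound on $f(Y)$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equations}]
	Write $\varepsilon = (\zeta + \sigma)\sigma^3$.
	We start from
	\begin{align*}
		AY = D + QU(J-I)U^\top D + QWD - \sqrt{2}\gamma\sigma^2\uin^{}x_0^\top - \frac{\sqrt{2}\gamma\sigma^3}{\|\xi_2\|^2}\xi_2^{}\uin^\top D.
	\end{align*}
	The vectors $(I-Q)a_c$ and $(I-Q)b_c$ have squared norm at most $1/N$, so $\|(I-Q)U\|^2 \leq 2M/N$.
	Together with $\|D\| \leq 9\sqrt{M}$ and~\eqref{eq:params}, this gives
	\begin{align*}
		AY = D + U(J-I)U^\top D - \sqrt{2}\gamma\sigma^2\uin^{}x_0^\top + O(\sigma^4).
	\end{align*}
	In particular, the Frobenius norm of the multipliers satisfies $\|\Lambda\| \leq \|AY\| = O(\sqrt{M})$.
	Multiply by $U^\top/\sqrt{2}$ and use~\eqref{eq:grad}:
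	\begin{align}
		JX - \gamma\sigma^2(U^\top\uin)x_0^\top = \tfrac{1}{\sqrt{2}}U^\top\Lambda Y + O(\varepsilon).
		\label{eq:reduced}
	\end{align}

	\emph{Chain variables.}
	Let $U_q$ consist of the columns $u_c$ of $U$.
	They have disjoint supports, entries of magnitude $r^{-1/2} \leq \eta$, and zero sum.
	On their supports, $Y_i = \psi_1 + D_i$, so that $PY_i = PD_i$ and $2\inner{D_i}{\psi_1} = 1 - \|\psi_1\|^2 - \|D_i\|^2$.
	Hence,
	\begin{align*}
		\|U_q^\top\Lambda YP\| \leq \eta\|\Lambda\|\|D\| = O(\sigma^4), \qquad \|U_q^\top D\psi_1\| \leq \tfrac{1}{2}\eta\|D\|^2 = O(\sigma^4).
	\end{align*}
	The second estimate says that $q_j = q_jP + O(\sigma^4)$.
	By the first, the chain rows of~\eqref{eq:reduced} give $Hq_jP = \gamma\sigma^2(\ell_-^{}x_{j-1}^\top + \ell_+^{}x_j^\top)P + O(\varepsilon)$.
	Moreover, $Px_j = \sigma s_j + O(\sigma^7)$ for $0 \leq j \leq M$.
	Multiplying by $\sigma^2H^{-1}$, whose operator norm is at most one, we get
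	\begin{align*}
		\sigma^2q_j = \gamma\sigma^3(\sigma^2H^{-1})\left( \ell_-^{}s_{j-1}^\top + \ell_+^{}s_j^\top \right) + O(\varepsilon).
	\end{align*}
	With the convention $q_{M+1} = 0$, it follows from~\eqref{eq:tau} that, for some $\tau_j \in [0, 2]$,
	\begin{align}
		\Phi_j := \gamma\sigma^2\left( q_j^\top\ell_+^{} + q_{j+1}^\top\ell_-^{} \right) = \gamma^2\sigma^3(\tau s_{j-1} + \tau_js_j + \tau s_{j+1}) + O(\varepsilon).
		\label{eq:force}
	\end{align}

	\emph{Pair variables.}
	Let $\lambda, \lambda'$ be the multipliers of the first two rows in the pair cell of stage $j$.
	Set $\kappa' = (\lambda + \lambda')/2$ and $\nu = (\lambda - \lambda')/2$.
	The rows of~\eqref{eq:reduced} for $z_j$ and $x_j$ read
	\begin{align*}
		\bs^2z_j = \kappa'\alpha_j + \nu\beta_j + O(\varepsilon), \qquad -\sigma^2x_j - \Phi_j = \nu\alpha_j + \kappa'\beta_j + O(\varepsilon).
	\end{align*}
	Substitute $z_j = \alpha_j - \bs e_1 + O(\sigma^6)$ and $x_j = \beta_j + \sigma e_2 + O(\sigma^7)$, and let $\kappa = \kappa' + \sigma^2$.
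	This is~\eqref{eq:system} with $g = \bs^3e_1 + O(\varepsilon)$ and $h = \sigma^3e_2 + \Phi_j + O(\varepsilon)$.
	Conclude with~\eqref{eq:force}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
	Let $a = \|\alpha\|^2$.
	The inner product of the two equations in~\eqref{eq:system} and the sum of their squared norms give, respectively,
	\begin{align*}
		\nu(\kappa - a) = \inner{g}{h} = O(\theta^3), \qquad \nu^2 + (\kappa - a)^2 + a(1-a) = \|g\|^2 + \|h\|^2 = 1 + O(\theta^2).
	\end{align*}
	By the second identity, $\kappa$ and $\nu$ are $O(1)$.
	It also shows that one of $|\nu|$ and $|\kappa - a|$ is at least $1/2$, because $a(1-a) \leq 1/4$.
	By the first identity, the other is $O(\theta^3)$.

	Suppose $\kappa = a + O(\theta^3)$.
	Eliminating $\alpha$ from~\eqref{eq:system} yields
	\begin{align*}
		\left( \kappa(1-\kappa) + \nu^2 \right)\beta = -(1-\kappa)h - \nu g.
	\end{align*}
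	The coefficient on the left is $1 + O(\theta^2)$, and $Pg = O(\theta^3)$.
	Thus, the first alternative holds.

	Now suppose $\nu = O(\theta^3)$, so that $\kappa\beta = O(\theta^3)$.
	If $|\kappa| \geq 1/2$, the first alternative holds again.
	Otherwise, the equation $(1-\kappa)\alpha = \bs^3e_1 + O(\theta^3)$ implies $\inner{\alpha}{e_1} \geq 1/2$, $P\alpha = O(\theta^3)$ and
	\begin{align}
		-\kappa = \bs^3\left( 1 - \|\beta\|^2 \right)^{-1/2} - 1 + O(\theta^3).
		\label{eq:kappa}
	\end{align}
	In particular, $-\kappa \geq \frac{1}{4}\|\beta\|^2 - O(\theta^2)$.
	Multiplying by $\|\beta\|$ gives $\|\beta\|^3 \leq O(\theta^3) + O(\theta^2)\|\beta\|$, hence $\beta = O(\theta)$.
	Since $\beta$ is orthogonal to $\alpha$, we deduce that $\inner{\beta}{e_1} = O(\theta^4)$.
	Expanding~\eqref{eq:kappa} now shows that $-\kappa = \frac{1}{2}(\|P\beta\|^2 - 3\sigma^2) + O(\theta^3)$.
	Finally, the second equation in~\eqref{eq:system} gives $-\kappa P\beta = Ph + \nu P\alpha = Ph + O(\theta^6)$.
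	The second alternative follows.
\end{proof}

\section{Proof from Section~\ref{sec:upper} about near convexity} \label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
	By Taylor's theorem, $h(s)$ differs from a cubic $h(0) + h'(0)s + as^2 + bs^3$ by at most $L_3s^4/24$.
	Let $s$ be the mean-zero random variable supported on the two points $t/2 \pm 2\sigma$.
	Its second moment is $v = 4\sigma^2 - t^2/4 \geq 3\sigma^2$ and its third moment is $vt$.
	Therefore,
	\begin{align*}
		-\sigma^4 \leq \mathbb{E}[h(s)] \leq v(a + bt) + \frac{L_3}{24}\left( \frac{5\sigma}{2} \right)^4 \leq v(a + bt) + 2L_3\sigma^4,
	\end{align*}
	so that $a + bt \geq -\frac{1}{3}(1 + 2L_3)\sigma^2$.
	Then,
	\begin{align*}
		h(t) - h(0) - h'(0)t \geq t^2(a + bt) - \frac{L_3}{24}t^4 \geq -(1 + L_3)\sigma^2t^2. &\qedhere
	\end{align*}
\end{proof}

\end{document}
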